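# Networked Anti-Coordination Games Meet Reversible Computation: Θ(2ⁿ) Worst-Case Convergence Time in the Sequential Self-Essential Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. (AAAI 2023) studied four classes of anti-coordination games on unweighted networks with $n$ agents and $m$ edges. They proved that best-response dynamics converges in $O(m)$ steps in three of them. For the fourth class, where agents update in a fixed order and count their own previous action, they gave no bound because the dynamics may cycle. We show that in this class no bound asymptotically better than the trivial one holds, even for trajectories that do converge. The worst-case time to reach a pure Nash equilibrium (NE) is $\Theta(2^n)$: a single trajectory can visit a constant fraction of all action profiles before it stops. This happens on graphs with $n+O(\log n)$ edges that consist of four paths and $O(1)$ further vertices. On such graphs it is PSPACE-complete to decide whether a given profile leads to an NE. We also prove that a trajectory visits $O(2^n/\sqrt d)$ profiles on graphs of minimum degree $d\ge1$, so the $\Theta(2^n)$ worst case requires bounded minimum degree.

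## 1 Introduction

In a networked anti-coordination game, each vertex of a graph is an agent with two actions. An agent plays 1 exactly when enough of the agents it observes play 0. Qiu, Chen, Marathe, Ravi, Rosenkrantz, Stearns and Vullikanti [1] classify these games in two ways. Updates are *synchronous* (SyACG) or *sequential* (SACG). An agent observes only its neighbors (*self non-essential*, SN) or also itself (*self essential*, SE).

Using potential functions, they bound the convergence time by $O(m)$ for SN-SyACG, SE-SyACG and SN-SACG. They mark the question as not applicable to SE-SACG, which has long limit cycles. One might still expect their bound to extend to every SE-SACG trajectory that converges. These games also have an integer potential that never increases and has range $O(m)$. The only difference is that an indifferent agent switches its action, so the dynamics can move while the potential stays level. We determine how much time these level moves can take.

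**Main Contributions**

- **Convergence time.** Some $n$-agent SE-SACG reaches an NE only after $\Omega(2^n)$ steps (Theorem 4.5), which is optimal up to the constant. After adding $O(1)$ agents with constant local functions, the bound holds from a random initial profile with any prescribed probability below 1 (Corollary 4.6).
- **Deciding convergence.** It is PSPACE-complete to decide whether an SE-SACG reaches an NE from a given profile, even if the graph has bounded treewidth and an NE is known to exist (Theorem 4.7).
- **The role of degree.** With minimum degree $d\geq 1$, an SE-SACG trajectory visits $O(2^n/\sqrt d)$ profiles (Theorem 5.2).

| Game | SN-SyACG | SE-SyACG | SN-SACG | SE-SACG | SE-SACG, minimum degree $d$ |
|---|---|---|---|---|---|
| Steps | $O(m)$ | $O(m)$ | $O(m)$ | $\Theta(2^n)$ | $O(2^n/\sqrt d)$ |

**Table 1: Worst-case length of a convergent trajectory.** The first three entries are from [1]. The last two are proved here.

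## 2 Related Work

**Limiting behavior.** The closest earlier work concerns cycles. As reported in [1], results of Barrett et al. [2] give SE-SACG cycles of length exponential in $\sqrt n$. Kuhlman et al. [3] show that sequential bi-threshold updates can shift a pattern around a ring, and they combine rings to obtain long periods. Goles et al. [4] obtain periods $e^{\Omega(\sqrt{n\log n})}$ and P-hardness of prediction for the Q2R automaton, in which exactly the indifferent vertices switch. We know of no earlier superpolynomial lower bound on the time an SE-SACG takes to reach an NE.

**Slow convergence in other models.** Minority processes can take exponential time when edges are weighted [5]. Under block-sequential updates, prediction is PSPACE-complete for majority networks [6], and signed conjunctive networks have exponential periods and transients [7]. Those models allow large weights or simultaneous updates of adjacent vertices, and so escape a potential of polynomial range. An SE-SACG allows neither.

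**Techniques.** The potential below is the standard threshold-network energy [8]. Our paths store data by the shifting effect seen in [3]. Touring a configuration tree to make a computation reversible is due to Lange, McKenzie and Tapp [9]. Computing reversibly under a conservation law goes back to Fredkin and Toffoli [10]. Our task is to combine these ideas with only $O(1)$ wasted vertices, since each one costs a factor of two.

## 3 Preliminaries and Problem Definition

An SE-SACG consists of a simple undirected graph, an integer threshold $\tau_1(v)\ge0$ for each vertex $v$, and an order of the vertices. A *profile* $x$ gives each vertex a state in $\{0,1\}$. One *step* updates every vertex once, in order, using current states. Vertex $v$ takes state 1 iff its closed neighborhood has at least $\tau_1(v)$ vertices in state 0. As in [1], the NE are the fixed points.

**Definition 3.1 (Convergence time).** A trajectory *converges* if it reaches a limit cycle of length at most 2. Its *convergence time* is the number of steps until it first does so.

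This time is less than $2^n$, because no profile repeats earlier.

**Update rules.** Let $d(v)$ be the degree of $v$, and call $\theta(v)=d(v)+1-\tau_1(v)$ its *capacity*. Let $\sigma(v)$ count the state-1 vertices in its closed neighborhood. Then

$$v\text{ takes state }1\iff \sigma(v)\le\theta(v).$$

We specify games by capacities, and may assume $-1\le\theta(v)\le d(v)+1$. The two extreme values give constant local functions.

**The potential.** Define

$$\mathcal P(x)=\sum_{uv\in E}x(u)x(v)-\sum_{v}\theta(v)x(v).$$

**Lemma 3.2.** *A state change at $v$ preserves $\mathcal P$ if $v$ has exactly $\theta(v)$ state-1 neighbors, and lowers $\mathcal P$ otherwise. At most $3m+n$ steps of a trajectory lower $\mathcal P$.*

*Proof.* Let $v$ have $s$ state-1 neighbors. A change from 0 to 1 requires $s\le\theta(v)$ and adds $s-\theta(v)$ to $\mathcal P$. A change from 1 to 0 requires $s\ge\theta(v)$ and adds $\theta(v)-s$. The integer $\mathcal P$ varies by at most $m+\sum_v|\theta(v)|\le3m+n$. ∎

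**Observation 3.3.** *If $\sigma(v)=\theta(v)+1-z$ with $z\in\{0,1\}$, then $v$ takes state $z$ and $\mathcal P$ is unchanged.*

## 4 Slow Convergence to Equilibrium

We first show that a game can imitate a reversible one-head computation with very few extra vertices. We then give a computation that visits a constant fraction of all words.

### 4.1 Simulating local walks

Let $\ell$ be odd, and let $L$ be the least even integer with $L\ge\log_2\ell+300$. We take $\ell$ large enough that $\ell\ge3L$, and put $N=\ell+2L+3$.

A word $u\in\{0,1\}^\ell$ is *admissible* if $u_1=u_\ell=1$ and it has no $L$ consecutive zeros. Let $\rho(u)$ be its number of maximal runs of zeros.

A *walk* is a sequence of at least two triples $(q,u,i)$. Here $q$ lies in a fixed finite set, $u$ is admissible of length $\ell$, and $i\in[1,\ell]$ is the head position. The value $q=\mathsf{halt}$ occurs in the last triple of a finite walk and nowhere else. The *local data* of a triple are:

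- the value $q$;
- the letters $u_{i-20},\dots,u_{i+20}$, with a special symbol for indices outside $[1,\ell]$;
- for each $|h|\le20$, whether $u_{i+21},\dots,u_{i+L+h}$ all exist and equal 0.

**Definition 4.1 (Local family).** A family of walks, with varying $\ell$, is *local* if every transition has the following properties.

1. It moves the head by at most 8 and changes only letters within distance 12 of the old head position.
2. It increases $\rho$ by 0 or 1.
3. Its effect is determined by the local data before it, and also by the local data after it, through rules common to the whole family. The *effect* consists of the old and new $q$, the head displacement, and the positions of the changed letters relative to the head.

**Lemma 4.2 (Simulation).** *For every local family there is a constant $C$ with the following property. For each walk in the family and each $n\in[N+C,N+C+6]$, there are an $n$-agent SE-SACG and an initial profile, computable in polynomial time from $n$ and the first triple, such that:*

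*(a) If the walk has $T<\infty$ transitions, the dynamics reaches an NE and needs at least $(T-1)N$ steps to do so. If the walk is infinite, the dynamics never reaches an NE.*

*(b) The graph is connected and has $n+O(\log n)$ edges. Deleting $O(1)$ vertices leaves four paths, each with at least $\log_2\ell$ vertices.*

*(c) All capacities are nonnegative and $O(1)$. In any profile of the trajectory in which none of the four paths is entirely 0, every state-1 vertex has degree $O(1)$.*

*(d) If the family contains a finite walk, the game has an NE.*

*Proof sketch.* The full proof is in the Appendix. A path with capacities 1, updated from left to right, shifts and complements its contents. It therefore stores one bit per vertex. We circulate $u$ through four such paths, using two long runs of zeros to mark the head and the end of the word.

A controller of constant size passes bits from each path to the next. It recognizes the markers and performs one transition per revolution. Each of its states is a group of vertices that switch on when indifferent and switch off one step later. Property 3 ensures that no wrong group switches on. The controller also absorbs changes in the potential of the paths, and Property 2 keeps the amount it must hold bounded.

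### 4.2 A walk through the admissible words

Consider the rewriting rules

$$100\to110,\qquad 1101\to1011.$$

Both preserve admissibility and $\rho$. Define *nodes* $(\text{mode},u,i)$, with $u$ admissible, and give them *parents* as follows.

- The parent of $(\mathsf{left},u,i)$ is $(\mathsf{left},u,i-1)$ if $i>1$, and $(\mathsf{scan},u,1)$ if $i=1$.
- If a rule applies to $u$ starting at position $i$ and yields $u'$, the parent of $(\mathsf{scan},u,i)$ is $(\mathsf{left},u',i)$. Otherwise it is $(\mathsf{scan},u,i+1)$ if $i<\ell$, and $(\mathsf{back},u,\ell)$ if $i=\ell$.
- The parent of $(\mathsf{back},u,i)$ is $(\mathsf{back},u,i-1)$ if $u_i=1$ and $i>1$. Otherwise this node has no parent.

For $1\le r\le(\ell-1)/2$, let $z_r=(\mathsf{back},(10)^r1^{\ell-2r},2r)$. Let $\mathcal T_r$ be the tree of nodes whose chain of parents ends at $z_r$.

**Lemma 4.3.** *If $u$ is admissible and $\rho(u)=r\ge1$, then $(\mathsf{left},u,i)\in\mathcal T_r$ for every $i$.*

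*Proof.* Each rewriting lowers the sum of the positions of the zeros, so the chain of parents reaches a word to which no rule applies. That word begins with 1 and avoids 100, so it avoids 00. It also ends with 1 and avoids 1101, so it avoids 110. Hence it is $(10)^r1^{\ell-2r}$. The head then scans to the right end and backs up to position $2r$. ∎

**The tour.** A node has at most one child through each case of the parent rule, counting the two rewritings separately. Order children by these cases. Attach an arrow to each node, and regard the mode and arrow together as $q$. Following [9], we tour a tree depth first:

- From $(c,\downarrow)$, go to the first child of $c$ with $\downarrow$. If $c$ is a leaf, go to $(c,\uparrow)$.
- From $(c,\uparrow)$ with $c$ not a root, go to the next sibling with $\downarrow$. If there is none, go to the parent with $\uparrow$.

Start at $(z_1,\downarrow)$. From $(z_r,\uparrow)$, jump to $(z_{r+1},\downarrow)$ if $2r+3\le\ell$. Otherwise set $q=\mathsf{halt}$.

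**Lemma 4.4.** *These walks form a local family, and the walk for length $\ell$ has at least $\ell\,2^{\ell-3}$ transitions.*

*Proof.* A transition moves the head by at most 2 and changes letters within distance 2 of it. Only jumps change $\rho$, and they increase it by 1.

The parent of a node is determined by its mode and nearby letters. So are its children, except that undoing $100\to110$ at position $i$ is forbidden when $u_{i+2},\dots,u_{i+L}$ are all 0. The local data decide this condition, both for the current node and for its parent. They also identify the root, which is the only node of $\mathcal T_r$ with mode $\mathsf{back}$ and $u_i=0$. Thus they determine the next transition.

They determine the previous transition as well:

- $(c,\uparrow)$ is entered from the last child of $c$, or from $(c,\downarrow)$ if $c$ is a leaf.
- For a non-root $c$, $(c,\downarrow)$ is entered from the previous sibling, or from the parent if there is none.
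- $(z_r,\downarrow)$ is entered only by a jump, which moves the head two places right and writes a 0 there.
- $\mathsf{halt}$ is entered from a root with arrow $\uparrow$.

There are at least $2^{\ell-2}(1-\ell2^{-L})-1\ge2^{\ell-3}$ admissible words with $\rho\ge1$. By Lemma 4.3, the walk visits at least $\ell$ nodes for each of them. ∎

**Theorem 4.5.** *There is a constant $c>0$ such that, for all large $n$, some $n$-agent SE-SACG has a trajectory that reaches an NE and takes at least $c\,2^n$ steps to do so. The graph is connected, has $n+O(\log n)$ edges, and becomes four paths after deleting $O(1)$ vertices. Hence the worst-case convergence time of convergent SE-SACG trajectories is $\Theta(2^n)$.*

*Proof.* Increasing $\ell$ by 2 increases $N$ by at most 6, so some $\ell$ satisfies $N+C\le n\le N+C+6$. Then $n=\ell+2\log_2\ell+O(1)$. By Lemmas 4.2 and 4.4, the number of steps is at least

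$$(\ell\,2^{\ell-3}-1)N=\Omega(\ell^2\,2^\ell)=\Omega(2^n).\qquad∎$$

**Remark.** The two markers occupy about $2\log_2\ell$ vertices, which costs a factor $\ell^2$. The position of the head and the rotation of the word each recover a factor $\ell$. Under synchronous updates, the same graph and thresholds converge in $O(n)$ steps by [1].

### 4.3 Random initial profiles

The experiments in [1] start from profiles with independent random entries. For worst-case SE-SACG instances, such a start does not help.

**Corollary 4.6.** *Fix $p,\varepsilon\in(0,1)$. For all large $n$ there is an $n$-agent SE-SACG, with $O(n)$ edges and $O(1)$ constant local functions, that has the following property. If each agent starts in state 0 independently with probability $p$, then with probability at least $1-\varepsilon$ the dynamics reaches an NE and takes $\Omega(2^n)$ steps. The implied constants depend on $p$ and $\varepsilon$.*

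*Proof.* Let $j$ be a constant chosen below, and take the game of Theorem 4.5 on $n-2j$ agents. By Lemma 4.2(b), only $O(2^n/n)$ profiles have a path that is entirely 0. So some profile $x^*$ in the first half of the trajectory has no such path.

Add two sets $S_0,S_1$ of $j$ agents each, updated last. The agents of $S_a$ have constant local function $a$ and are adjacent to every $v$ with $x^*(v)=a$. Raise $\theta(v)$ by $j$ whenever $x^*(v)=1$. From the second step on, the old agents behave as in the original game.

By Lemma 4.2(c), some constant $B$, independent of $j$, exceeds all the original capacities and the original degrees of all state-1 vertices of $x^*$. Suppose that $S_0$ initially has at least $B$ ones and $S_1$ has at least $B$ zeros. Then the first step forces the old agents into $x^*$. For large $j$ this has probability at least $1-\varepsilon$. ∎

### 4.4 Intractability of deciding convergence

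**Theorem 4.7.** *It is PSPACE-complete to decide whether an SE-SACG reaches an NE from a given profile. This holds even for games that have an NE and whose graph becomes four paths after deleting a fixed number of vertices.*

*Proof.* Simulating $2^n$ steps takes polynomial space.

For hardness, fix a deterministic one-tape machine with a binary tape whose language is PSPACE-complete. By standard encoding and padding, we may assume that it stays within the input cells, senses their ends, and halts on every input. Take its configurations as nodes and the next configuration as parent. Tour the tree that contains the initial configuration $c_0$, starting at $(c_0,\downarrow)$. From $(\text{root},\uparrow)$, halt if the root is accepting, and otherwise go to $(\text{root},\downarrow)$. This walk is finite iff the machine accepts.

Encode the two tape symbols as 1011 and 1101, append a 1 to make the length odd, and put the head on the first letter of the scanned block. These words are admissible, and $\rho$ is constant along the walk. A transition moves the head by at most two blocks and changes only the old and new scanned blocks. Parents and children are determined by the machine's state and the adjacent blocks, so Property 3 follows as in Lemma 4.4. The walks for all sufficiently long inputs therefore form a local family, and Lemma 4.2 gives the reduction. ∎

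## 5 Convergence on Networks of Large Minimum Degree

Call a profile *lossless* if the step from it preserves $\mathcal P$. By Lemma 3.2, all but $3m+n$ profiles of a trajectory are lossless. We show that lossless profiles are rare when all degrees are large.

**Lemma 5.1.** *If the minimum degree is at least $d\ge1$, then $O(2^n/\sqrt d)$ profiles are lossless.*

*Proof.* Assume $d\ge2$, and let $x$ be a uniformly random profile. Let $J$ be the largest integer with $2^J\le d/2$. For $0\le j\le J$, let $W_j$ consist of the first $2^j$ vertices in the update order. For $v\in W_j$, put

$$g_j(v)=\#\{\text{state-1 neighbors of }v\text{ outside }W_j\}-\theta(v).$$

Let $B_j$ be the event that $|g_j(v)|\le2^j$ for at least half of the vertices $v\in W_j$. It depends only on the states outside $W_j$.

Each $v\in W_j$ has at least $d/2$ neighbors outside $W_j$, so $g_j(v)$ takes any given value with probability $O(1/\sqrt d)$. Markov's inequality gives $\Pr[B_j]=O(2^j/\sqrt d)$.

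Suppose $|g_j(v)|>2^j$. When $v$ is updated, the vertices outside $W_j$ have not yet changed. So the number of its state-1 neighbors minus $\theta(v)$ is nonzero and has the sign of $g_j(v)$. This sign fixes the new state of $v$. If $x$ is lossless, $x(v)$ must already equal that state. Hence, given any states outside $W_j$ for which $B_j$ fails, $x$ is lossless with probability at most $2^{-2^{j-1}}$.

The event $B_{j+1}$ also depends only on the states outside $W_j$. Splitting according to the first of the events $B_0,\dots,B_J$ that holds, if any, we get

$$\Pr[x\text{ is lossless}]\le\Pr[B_0]+\sum_{j=0}^{J-1}\Pr[B_{j+1}]\,2^{-2^{j-1}}+2^{-2^{J-1}}=O(1/\sqrt d).\qquad∎$$

Since $3m+n=O(n^2)$ and $d<n$, we obtain the following.

**Theorem 5.2.** *In an $n$-agent SE-SACG of minimum degree at least $d\ge1$, every trajectory visits $O(2^n/\sqrt d)$ distinct profiles. In particular, every convergent trajectory converges in $O(2^n/\sqrt d)$ steps.*

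**Remark.** For fixed $d$, add $d$ constant-0 agents to the game of Theorem 4.5, joined to all others and started in state 0. The trajectory is unaffected. So the worst-case convergence time over graphs of minimum degree at least $d(n)$ is $\Theta(2^n)$ if and only if $d(n)$ is bounded.

## 6 Conclusions and Future Work

The $O(m)$ bounds of Qiu et al. have no nontrivial analogue for general sequential self-essential games. Convergent trajectories can have length $\Theta(2^n)$ on unweighted graphs of bounded treewidth.

Our constant $c$ is very small, and we have not tried to optimize it. We have not shown that Theorem 5.2 is tight for growing $d$. Our construction uses $O(1)$ vertices of degree $\Theta(\log n)$, and we do not know whether $\Theta(2^n)$ is attainable with bounded maximum degree. It would also be interesting to find the worst case among games in which every initial profile converges.

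## References

[1] Z. Qiu, C. Chen, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns, A. Vullikanti. Networked anti-coordination games meet graphical dynamical systems: Equilibria and convergence. AAAI 2023. arXiv:2301.02889.

[2] C. Barrett, H. B. Hunt III, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns. On some special classes of sequential dynamical systems. *Annals of Combinatorics* 7, 2003.

[3] C. J. Kuhlman, H. S. Mortveit, D. Murrugarra, V. S. A. Kumar. Bifurcations in Boolean networks. arXiv:1108.2974.

[4] E. Goles, M. Montalva-Medel, P. Montealegre, M. Ríos-Wilson. On the complexity of the generalized Q2R automaton. arXiv:2108.03335.

[5] P. A. Papp, R. Wattenhofer. Stabilization time in weighted minority processes. STACS 2019.

[6] E. Goles, P. Montealegre, V. Salo, I. Törmä. PSPACE-completeness of majority automata networks. arXiv:1501.03992.

[7] M. Ríos-Wilson, G. Theyssier. On symmetry versus asynchronism: At the edge of universality in automata networks. arXiv:2105.08356.

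[8] E. Goles-Chacc, F. Fogelman-Soulié, D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics* 12, 1985.

[9] K.-J. Lange, P. McKenzie, A. Tapp. Reversible space equals deterministic space. *Journal of Computer and System Sciences* 60, 2000.

[10] E. Fredkin, T. Toffoli. Conservative logic. *International Journal of Theoretical Physics* 21, 1982.

[11] H. J. Ryser. *Combinatorial Mathematics*, Chapter 6. Carus Mathematical Monographs 14, 1963.

---

# Appendix: Additional Material for Section 4

We prove Lemma 4.2. Fix a local family. Constants may depend on the family but not on the walk or on $\ell$. The word "determines" always refers to one rule valid for the whole family.

## A.1 The ring

Take a ring of cells indexed by $\mathbb Z_N$, and note that $N$ is even. Store the triple $(q,u,i)$ as the cyclic word

$$0^{L+1}\;u_1\cdots u_i\;1\,0^L\,1\;u_{i+1}\cdots u_\ell,$$

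together with a *control* that holds $q$ and a flag, *armed* or *disarmed*. The unique maximal zero runs of lengths $L+1$ and $L$ are the *end marker* and the *head marker*. The position of a marker is the cell of its first zero.

A *move* is an *edit* followed by a rotation, in which cell $j$ receives the content of cell $j+2$. The edit has one of three types:

- **(E1)** If the control is disarmed and the end marker is at 0, arm it.
- **(E2)** If the control is armed and the head marker is at 0 or 1, pass to the next triple of the walk, keeping the end marker in place, and disarm.
- **(E3)** Otherwise change nothing.

Start disarmed, with the end marker at 0. Each revolution of $N/2$ moves then performs exactly one transition of the walk.

The cells within distance 100 of $-L$, $0$, $L$ or $2L$ are *station cells*. The remaining cells form four arcs, called *lines*. Three lines have length $L-201$, and the fourth has length $\ell-L-198>L+1$. All these lengths are odd and at least $\max(3,\log_2\ell)$.

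When discussing a line of length $k$, we write $w_1,\dots,w_k$ for its contents at the start of the current move, and continue this numbering into the station cells on both sides. The line is *blank* if $w_1=\dots=w_{k+2}=0$. Let $R$ be the set of blank lines. The long line is never blank.

An edit changes only cells within distance 40 of $0$ or $L$. So it changes neither $R$ nor the bits $w_0,\dots,w_{k+3}$ of any line. The *view* consists of the control, the contents of the station cells, and $R$.

**Lemma A.1.** *The view before an edit determines the view after it and the increase in $\rho(u)$. The view after an edit determines the view before it.*

*Proof.* Consider an arc whose two ends are each within distance 90 of one of $-L,0,L,2L$. It is entirely 0 iff its station cells are 0 and its lines are blank. So the view shows whether the end marker is at 0, and whether the head marker is at a given position in $[-8,9]$. In the latter case it also gives the local data. In particular, a nearby end of $u$ is recognized by the $L+1$ zeros next to it. With Definition 4.1, this proves the first claim.

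Now take the view after an edit. The edit had type (E1) iff the control is armed and the end marker is at 0.

Type (E2) leaves the control disarmed and the head marker at some $h\in[-8,9]$. In any view of this kind, the local data give the effect of the most recent transition, including its displacement $\Delta$. If that transition was made by the current edit, then $h-\Delta\in\{0,1\}$. Otherwise it was made $j$ moves earlier with $0<j<N/2$, and $h-\Delta\notin\{0,1\}$ modulo $N$. So the view identifies type (E2), and the known effect can be undone. All remaining edits have type (E3). ∎

## A.2 The data graph

For each line, take a path $v_1\cdots v_k$, two *input sensors* $a_0,a_1$ adjacent to $v_1$, and two *output sensors* $c_0,c_1$ adjacent to $v_k$. Sensor subscripts are read modulo 2. The sensors and the path ends are the *ports*, 24 in total. Ports have capacity 2, and the other path vertices have capacity 1. Call this graph $G_0$.

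The remaining vertices form the *controller*. It consists of *even clouds*, *odd clouds* and a set $K$, all defined in A.4. The update order has five phases:

1. the even clouds;
2. the set $K$;
3. $v_1,a_0,a_1$ for each line;
4. the odd clouds;
5. $v_2,\dots,v_{k-1},c_0,c_1,v_k$ for each line.

**The intended profiles.** Move $j\ge0$ occupies steps $2j$ and $2j+1$. For step $t$ and $0\le i\le k+2$, put $y_i=w_i$ if $t$ is even, and $y_i=1-w_{i+1}$ if $t$ is odd. The values for the next step then satisfy $y_i'=1-y_{i+1}$ for $0\le i\le k+1$. The intended profile $x_t$ of $G_0$ before step $t$ is

$$v_i=y_i,\qquad a_t=y_0,\qquad a_{t+1}=1-y_1,\qquad c_t=1-y_k,\qquad c_{t+1}=y_{k+1}.$$

There is one exception: if $t$ is odd and the line is blank, all its $v_i$ are 0. Thus the path of a blank line stays 0 throughout the move. The sensors $a_{t+1},c_{t+1}$ have the same states in $x_t$ and $x_{t+1}$, and we call them *idle* in step $t$.

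**What the controller must supply.** A vertex is *clamped* if it has at least three state-1 controller neighbors when updated, which forces it to 0. In step $t$ the controller must clamp the paths of blank lines and the idle sensors that are in state 0.

Every other vertex $v$ of $G_0$ must have exactly $\lambda_t(v)$ state-1 controller neighbors when updated. Set $\lambda_t=0$ on clamped vertices and idle sensors. For a line that is not blank, the other values and the resulting updates are as follows.

| Vertex | $\lambda_t$ | $\sigma$ at its update | New state |
|---|---|---|---|
| $v_1$ | $1-y_0$ | $y_1+y_2+y_0+(1-y_1)+\lambda_t=2+y_2$ | $1-y_2$ |
| $a_t$ | $2-y_0$ | $y_0+(1-y_2)+\lambda_t=3-y_2$ | $y_2$ |
| $v_i$, $1<i<k$ | $0$ | $(1-y_i)+y_i+y_{i+1}=1+y_{i+1}$ | $1-y_{i+1}$ |
| $c_t$ | $1+y_{k+2}$ | $(1-y_k)+y_k+\lambda_t=2+y_{k+2}$ | $1-y_{k+2}$ |
| $v_k$ | $y_{k+2}$ | $(1-y_k)+y_k+(1-y_{k+2})+y_{k+1}+\lambda_t=2+y_{k+1}$ | $1-y_{k+1}$ |

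For a blank line, use the same values on $a_t$ and $c_t$, but add 1 to $\lambda_t(a_t)$ if $t$ is even and to $\lambda_t(c_t)$ if $t$ is odd. In exactly these two cases the sensor finds its path neighbor in state 0 instead of 1, so its $\sigma$ is as in the table.

An idle sensor in state 1 has $\sigma\le2$ and keeps its state. Therefore these clamps and the values $\lambda_t$ take $x_t$ to $x_{t+1}$.

**The potential.** Let $\mathcal P_0$ be the potential of $G_0$. Let $\delta_{2j}\in\{0,1\}$ be the increase of $\rho(u)$ in move $j$, and let $\delta_{2j+1}=0$. Define

$$e_t=\mathcal P_0(x_t)-\mathcal P_0(x_0)+\sum_{s<t}\delta_s.$$

**Lemma A.2.** *We have $|e_t|=O(1)$ and*

$$e_{t+1}+\lambda_t\cdot x_{t+1}=e_t+\lambda_t\cdot x_t+\delta_t. \tag{1}$$

*Proof.* Every row of the table has the form of Observation 3.3, and no other vertex of $G_0$ changes. So step $t$ preserves $\mathcal P_0(x)+\lambda_t\cdot x$, which gives (1).

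Up to $O(1)$ terms involving ports, $-\mathcal P_0$ counts the maximal runs of ones on the four paths. For even $t$, the paths hold all but $O(1)$ cells of the ring word, and that word has $\rho(u)+O(1)$ runs of ones. Hence $\mathcal P_0(x_t)=-\rho(u)+O(1)$. Since $\sum_{s<t}\delta_s$ is the total increase in $\rho(u)$, we get $|e_t|=O(1)$. For odd $t$ the bound follows from (1). ∎

## A.3 The states of the controller

Move $j$ gives four *records*. Each bit named below is taken for all four lines.

- $r_{4j}$ is the view before the edit, together with $w_1$.
- $r_{4j+1}$ is the view after the edit, together with $w_1,w_2$.
- $r_{4j+2}$ is $r_{4j+1}$ with $w_{k+1}$ removed.
- $r_{4j+3}$ is $r_{4j+2}$ with $R$ removed and $w_3$ added.

The next record $r_{4j+4}$ arises from $r_{4j+3}$ by removing $w_{k+2}$, renumbering the cells for the rotation, and adding the new $R$. For a finite walk, the sequence ends at the first record whose control holds $\mathsf{halt}$. Its index is $1$ modulo 4.

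Define the *labels* $p_s=(s\bmod4,\,r_s,\,b_s)$, where

$$b_{2t}=e_t+\lambda_t\cdot x_t,\qquad b_{2t+1}=e_{t+1}.$$

The first component is the *class* of the label, and a label is even or odd according to its class. By Lemma A.2, only $O(1)$ labels occur in the whole family. A label $p'$ *follows* $p$ if it comes directly after $p$ for some walk of the family.

By the formulas of A.2 and Lemma A.1, $r_{2t}$ determines $\lambda_t$ and $\delta_t$, while $r_{2t+1}$ determines $x_{t+1}$ on the ports. By (1),

$$b_{2t}=b_{2t-1}+\lambda_t\cdot x_t,\qquad b_{2t+1}=b_{2t}-\lambda_t\cdot x_{t+1}+\delta_t. \tag{2}$$

So two consecutive records determine the difference of their $b$-values.

Call phase 1 of step $t$ *slot* $2t$, and call phase 4 *slot* $2t+1$. The label $p_s$ will be active from slot $s$ to slot $s+2$. It determines a set $Z(p_s)=Z^+(p_s)\cup Z^-(p_s)$ of vertices of $G_0$:

| Label | $Z^+$ | $Z^-$ |
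|---|---|---|
| class 0 | the paths of the lines in $R$ | empty |
| class 2 | empty | the paths of the lines in $R$ |
| $p_{2t+1}$ | the sensors $a_t$ that are 0 in $x_{t+1}$ | the sensors $c_{t+1}$ that are 0 in $x_{t+1}$ |

In the intended evolution, all of $Z(p_s)$ is 0 from slot $s$ to slot $s+2$. Order the labels by increasing $|Z^-|-|Z^+|$, breaking ties arbitrarily.

**Lemma A.3.** *Consider the intended evolution and a label $p\ne p_s$.*

*(F) If $p$ follows $p_{s-1}$ and all of $Z(p)$ is 0 at slot $s$, then $p$ is ordered after $p_s$.*

*(B) If $p_{s+1}$ follows $p$ and all of $Z(p)$ is 0 at slot $s+2$, then $p$ is ordered before $p_s$.*

*Proof.* (F) By Lemma A.1 and (2), a label is determined by the previous label and the newly added item. For classes $0,1,2,3$ this item is respectively $R$, $w_2$, nothing and $w_3$. In each case it is encoded by $Z^+$. The previous label alone determines $Z^-$. Hence $Z^-(p)=Z^-(p_s)$ and $Z^+(p)\neq Z^+(p_s)$, and it suffices to prove $Z^+(p)\subseteq Z^+(p_s)$.

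For $s=2t+1$ this holds because $Z^+(p_s)$ contains every sensor $a_t$ that is 0 at slot $s$. For class 2 both sets are empty. For class 0, take a line that $p$ records as blank. Then $p$ records $w_{k+1}=w_{k+2}=0$, and $p_s$ has the same station cells. At slot $s$ the path holds $w_1,\dots,w_k$, which are 0 by assumption. So the line is indeed blank.

(B) Similarly, a label is determined by the next label and the removed item. For classes $0,1,2,3$ this item is respectively nothing, $w_{k+1}$, $R$ and $w_{k+2}$. It is encoded by $Z^-$, and the next label alone determines $Z^+$. So it suffices to prove $Z^-(p)\subseteq Z^-(p_s)$.

For $s=2t+1$, the set $Z^-(p_s)$ contains every sensor $c_{t+1}$ that is 0 at slot $s+2$. For class 0 both sets are empty. For class 2, take a line that $p$ records as blank. Then $p$, and hence $p_s$, records $w_1=w_2=0$. At slot $s+2$ the path holds $w_3,\dots,w_{k+2}$, which are 0 by assumption. So the line is indeed blank. ∎

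## A.4 The controller

Let $M$ be a large even constant. For each label $p$, create a *cloud* of $M$ pairwise non-adjacent vertices $p^1,\dots,p^M$. Give $p^1$ capacity $M/2+b(p)$, where $b(p)$ is the third component of $p$. Give the others capacity $M/2$. Within phases 1 and 4, update the clouds one at a time in the order of their labels. Add the following edges.

1. Join the cloud $p$ completely to $Z(p)$. If $p$ is even, with associated values $\lambda$, also join $p^h$ to each port $v$ with $\lambda(v)\ge h$. No edge is added twice, since $\lambda=0$ on $Z(p)$.
2. Completely join distinct clouds of the same class. Completely join clouds whose classes differ by 1 modulo 4, unless one label follows the other. Classes that differ by 2 are not joined.
3. Suppose $p$ is even, $p'$ is odd, and one follows the other. Let $x$ be the port states determined by $p'$. Let $\delta$ be the value determined by $p$ if $p'$ follows $p$, and let $\delta=0$ otherwise. Join the two clouds by a bipartite graph in which $p'^{\,h}$ has degree $\theta(p'^{\,h})$ and $p^h$ has degree
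$$\theta(p^h)-\#\{v:\lambda(v)\ge h,\ x(v)=1\}+\delta\cdot[h=1].$$

We check that the graph in item 3 exists. Its two degree sums are $M^2/2+b(p')$ and $M^2/2+b(p)-\lambda\cdot x+\delta$, which agree by (2). All degrees lie within some constant $B$ of $M/2$, where $B$ does not depend on $M$.

The Gale–Ryser theorem [11] says that nonnegative integer sequences $\alpha_1\ge\dots\ge\alpha_M$ and $\beta_1,\dots,\beta_M$ with equal sums are the degrees of a simple bipartite graph iff

$$\sum_{i\le h}\alpha_i\le\sum_j\min(\beta_j,h)\quad\text{for all }1\le h\le M.$$

For $h\le M/2-B$ the right side is $hM$, and for $h\ge M/2+B$ it is the whole sum. In between, it is at least $M(M/2-B)$, while the left side is at most $(M/2+B)^2$. So the condition holds for large $M$. We also take $M>25$ and large enough that all cloud capacities lie in $[25,M-1]$.

Call a cloud *halting* if its control holds $\mathsf{halt}$. All halting clouds have class 1. Finally, add an independent set $K$ with capacities 25, joined to all ports and all non-halting clouds. Choose $|K|$ so that there are exactly $n$ vertices. For a suitable constant $C$, this gives $M\le|K|=O(1)$.

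A cloud or $K$ is *on* if all its vertices are 1, and *off* if all are 0. Start the game just before step 1, with $G_0$ in profile $x_1$, the clouds $p_0,p_1$ on, and the rest of the controller off.

**Lemma A.4.** *As long as the label sequence continues, slot $s$ switches $p_s$ on and $p_{s-2}$ off, and changes no other cloud. Meanwhile $K$ stays off and $G_0$ evolves as intended.*

*Proof.* We use induction over the phases. Just before slot $s$, exactly the clouds $p_{s-2}$ and $p_{s-1}$ are on. The slot updates the classes of $s$ and $s-2$, which are not adjacent and can be treated separately. A cloud that is completely joined to a cloud that is on has $\sigma\ge M$ at every vertex and stays off. We call it *blocked*. If $s$ is even, the current port states are those determined by $p_{s-1}$.

*The class of $s$.* A cloud $p$ that does not follow $p_{s-1}$ is blocked. Suppose that $p$ follows $p_{s-1}$ and no cloud of this class is on yet. By items 1 and 3, every vertex of $p$ has

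$$\sigma=\theta+\#\{\text{state-1 vertices of }Z(p)\}.$$

So $p$ switches on if all of $Z(p)$ is 0, and stays off otherwise. By (F), the first cloud to switch on is $p_s$. It blocks all later ones.

*The class of $s-2$.* Clouds ordered before $p_{s-2}$ are blocked by it. Each vertex of $p_{s-2}$ has at least $\theta$ state-1 neighbors and is itself in state 1, so it switches off. A later cloud $p$ is blocked unless $p_{s-1}$ follows $p$. In that case (B) gives a state-1 vertex in $Z(p)$. Every vertex of $p$ then has $\sigma\ge\theta+1$ and stays off.

*The other phases.* In phases 2, 3 and 5 of step $t$, the only even cloud that is on is $p_{2t}$. It keeps $K$ off, supplies $\lambda_t$, and clamps the blank lines. Among the vertices updated in phase 3, the odd cloud $p_{2t-1}$ is adjacent to exactly the idle input sensors in state 0. Among those updated in phase 5, $p_{2t+1}$ is adjacent to exactly the idle output sensors in state 0. These are the conditions required in A.2. ∎

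## A.5 Reaching the equilibrium

**Lemma A.5.** *If the walk is finite, the dynamics reaches a fixed point.*

*Proof.* Let $p_{2t+1}$ be the last label. Step $t$ finishes as in Lemma A.4. In the next slot, class 0 switches off as before. Every class-2 cloud is blocked, because no label follows a halting label. Each vertex of $K$ now has $\sigma\le24$, so $K$ switches on.

From then on, $K$ forces all ports and all non-halting clouds to 0, and it stays on because its vertices have $\sigma\le25$. The vertices of $p_{2t+1}$ have $\sigma\le9$, so this cloud stays on and blocks the other halting clouds. What remains is four independent paths with both ends fixed at 0 and interior capacities 1.

Call a path edge *bad* if its ends have equal states. A path has an even number of edges, and its ends agree, so it has an even number of bad edges. An interior vertex switches iff it meets a bad edge. If it meets exactly one, its two edges exchange status. If it meets two, both become good.

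Consider a step on a path that has bad edges. If the first edge is good, every bad edge moves one place to the left. If the first edge is bad, it moves right until it meets the next bad edge, and both disappear. So all bad edges eventually disappear, and the profile is fixed. ∎

**Proof of Lemma 4.2.**

(a) While the label sequence continues, the even cloud that is on changes at every step, so the profile is not fixed. An infinite walk therefore never gives an NE. A walk with $T$ transitions halts during revolution $T$, after its first move, so at least $(T-1)N$ steps pass before then. Lemma A.5 shows that an NE is subsequently reached.

(b) Deleting the sensors and the controller leaves the four paths. The sets $Z(p)$ contain only sensors and vertices of the three short paths, so there are $n+O(L)=n+O(\log n)$ edges. The set $K$ connects all ports and non-halting clouds, and the halting clouds are joined to class 2.

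(c) All capacities lie in $[1,M]$. The only vertices of unbounded degree belong to even clouds with $R\ne\emptyset$. Such a cloud is on only while a path is entirely 0.

(d) If the family contains a finite walk, there is a halting cloud. Switch it and $K$ on, give each path the states $0101\cdots0$, and set everything else to 0. By the proof of Lemma A.5, this profile is fixed.

Finally, the set of labels and the edges between clouds form a fixed finite object that depends only on the family. The rest of the game and the initial profile are computed directly from $n$ and the first triple, in polynomial time. ∎
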